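# Atomic Norm System Identification in a Nearly Linear Number of Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract—Atomic norm identification fits a stable model to $N$ input/output samples by least squares over a continuum of poles. Yılmaz, Bekiroglu, Lagoa, and Sznaier proved an expected error of $O(1/k)$ for a randomized Frank–Wolfe method, using on the order of $k^2$ poles at step $k$. We give a randomized algorithm that solves the same problem to expected error $\epsilon$, relative to the size of the data, in $N\,\mathrm{polylog}(N/\epsilon)$ exact real arithmetic operations. This bound i) holds for every input and every noise sequence, ii) is uniform in the stability radius and needs no separation of the poles, and iii) is optimal up to the polylogarithmic factor. We also determine the worst-case exponent of the Frank–Wolfe method: with $k^\theta$ uniformly drawn poles at step $k$, it is $\min\{1,2(1+\theta)/5\}$.**

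**Index Terms—Atomic norm, Frank–Wolfe, hierarchical matrices, identification, interior-point methods.**

## I. INTRODUCTION

Low-order stable models can be obtained from a convex program that optimizes the fit over combinations of first- and second-order modes with bounded total weight [1], [2]. Three features of the data make this program expensive: i) long records, ii) lightly damped modes, and iii) closely spaced poles. The first two increase the number of distinguishable poles, and the third makes the program ill conditioned. We show that it can nevertheless be solved at nearly the cost of reading the data.

### A. Previous Work

Shah *et al.* [2] replace the disc of poles by a grid, whose size grows polynomially with the inverse accuracy. Yılmaz *et al.* [1] draw fresh poles at each Frank–Wolfe step. Their main result [1, Theorem 2] is an expected error of $O(1/k)$ when the batches are large enough. Their estimate of the batch size is of order $k^2$, so accuracy $\epsilon$ takes $O(\epsilon^{-3})$ poles, each costing $O(N)$ operations. Later work adds active sets, greedy pole insertion, and physical priors [3]–[5].

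Other sampling schemes have been analyzed for finite dictionaries [6] and, with sublinear rates, for continuous ones [7]. Exchange and point insertion methods converge linearly when the solution is nondegenerate, with instance-dependent constants [8], [9]. The ellipsoid method [10] needs no such assumption, but its cost is a superlinear polynomial in the dimension. For denoising with poles on the unit circle, there is an interior-point method costing $O(N^2)$ per iteration [11]. We know of no earlier nearly linear bound at high accuracy for the problem in [1].

The closest work in technique is the nearly linear algorithm of Dong, Lee, and Ye for programs of small treewidth with convex blocks of constant dimension [12]. It has been extended to semidefinite and quadratic programs [13], [14]. We take from [12] the plan of maintaining a central path on a tree and the use of the universal barrier. The exponential potential comes from [15], [16]. Hierarchical compression of Toeplitz structure goes back to [17], [18], and piecewise approximation on a covering of the disc refined toward the circle appears in [19].

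Our main result (Theorem 7) solves the problem of [1] in
$$O\big(N\log^2N+\min\{N,(1-\rho)^{-1}\}\log^{C}(N/\epsilon)\big)$$
real arithmetic operations, where $\rho$ is the stability radius and $C$ is an absolute constant. The main new step is a reduction to convex blocks of logarithmic dimension with hierarchically low-rank coupling, valid for every input signal. We give a complete solver for this structure. We also find the exact exponent of the original method (Theorem 1), which shows that no polynomial batch schedule brings it close to this bound.

## II. PRELIMINARIES

### A. Notation

We write $\mathrm i$ for the imaginary unit and $\mathbb D_\rho=\{p\in\mathbb C:|p|\le\rho\}$. The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\|x\|_H^2=x^THx$. Time runs from $0$ to $N-1$, with $N\ge2$. The unit impulse is $e_0$, the delay matrix is $Z$, and $T_u$ is the lower triangular Toeplitz matrix with first column $u$.

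An *operation* is an exact real arithmetic operation, comparison, square root, exponential, logarithm, or uniform random draw. For $0<\rho<1$ and $0<\epsilon\le1/2$, put
$$L=\log_2(N/\epsilon),\qquad n_\rho=\min\{N,(1-\rho)^{-1}\}.$$
A quantity is *tame* if it is at most $2^{L^{O(1)}}$, with an absolute exponent.

### B. Problem Statement

Let $v(p)=(1,p,\dots,p^{N-1})^T$. The atoms of [1] are $\pm e_0$ and the vectors $\pm a_\sigma(p)$, where $p\in\mathbb D_\rho$, $\sigma\in\{1,-\mathrm i\}$, and
$$a_\sigma(p)=\frac{Z\,\Re(\sigma v(p))}{\omega_\sigma(p)},\qquad \omega_\sigma(p)=\|\Re(\sigma v(p)v(p)^T)\|_* .\tag{1}$$
Real $p$ is excluded when $\sigma=-\mathrm i$. The scaling gives the Hankel matrix unit nuclear norm, which is its defining property in [1]. (It agrees with [1, (5)–(6)] when the denominator of $\Gamma$ there is read as $1-|p|^4$. The separate real-pole atoms of [1] lie in the convex hull of the $\pm a_1(p)$.)

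For real vectors, $\|aa^T-bb^T\|_*=\|a+b\|\,\|a-b\|$. Hence, for any complex $v$,
$$\|\Re(\sigma vv^T)\|_*^2=(v^*v)^2-\big(\Im(\sigma v^Tv)\big)^2.\tag{2}$$
In particular,
$$\omega_1=\|\Re v+\Im v\|\,\|\Re v-\Im v\|\ge1,\qquad \omega_{-\mathrm i}=2\|\Re v\|\,\|\Im v\|\ge2|\Im p|.$$
All atoms have norm at most $1$, and conjugating $p$ changes them only in sign. The vector $b=\Im v/\Im p$ is polynomial in $\Re p,\Im p$ and has an entry equal to $1$, and $a_{-\mathrm i}=\pm Zb/(2\|\Re v\|\|b\|)$. Thus, up to sign, both families extend to smooth maps of $p$. Differentiation shows that these maps are $O(N^3)$-Lipschitz on $\mathbb D_1$.

Let $\mathcal A$ be the set of atoms. Problem (7) of [1] is
$$f^*=\min\{f(g):g\in\tau\,\overline{\mathrm{conv}}\,\mathcal A\},\qquad f(g)=\|T_ug-y\|^2.\tag{3}$$

*Problem 1:* Given $u,y\in\mathbb R^N$, $\tau>0$, $\rho$, and $\epsilon$, find poles and coefficients of a model $g=\sum_ic_ia_i$, with $a_i\in\mathcal A$ and $\sum_i|c_i|\le\tau$, such that
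$$\mathbf E f(g)-f^*\le\epsilon\,(\|y\|^2+\tau^2\|u\|^2).\tag{4}$$

### C. Limits of Uniform Pole Sampling

We call Algorithm 1 of [1] *RFW*. At step $k$ it draws $N_k$ independent uniform poles from $\mathbb D_\rho$. Among their atoms and $\pm e_0$, it selects the atom $a_k$ minimizing $\langle\nabla f(x_k),a\rangle$. It then minimizes $f$ on the segment from $x_k$ to $\tau a_k$.

*Theorem 1:* Let $\theta\ge0$, $c>0$, and $r=\min\{1,2(1+\theta)/5\}$.

1) If $N_k\ge c(k+1)^\theta$, then on every instance RFW satisfies $\mathbf Ef(x_k)-f^*=O(k^{-r})$, with an instance-dependent constant.
2) There are an instance and an initial atom for which $1\le N_k\le c(k+1)^\theta$ implies $\limsup_k k^r(f(x_k)-f^*)>0$ almost surely.

The proof is in Appendix A-A. The error is monotone, so an expected rate with a larger exponent would contradict part 2 by summation over $k=2^i$. Thus the $O(1/k)$ rate holds on all instances exactly when $\theta\ge3/2$, and a fixed batch has exponent $2/5$. In terms of the total number of poles drawn, no $\theta$ gives an exponent above $2/5$.

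A nearly linear method must overcome three obstacles. (C.1) A grid of accuracy $\epsilon$ is too large. (C.2) All poles interact through the input. (C.3) Path following takes about $\sqrt N$ steps, so a step cannot update every variable.

## III. CONVEX REFORMULATION

Dividing $\tau u$ and $y$ by $(\|y\|^2+\tau^2\|u\|^2)^{1/2}$, we may assume $\tau=1$ and $\|u\|,\|y\|\le1$. Then $\|T_u\|\le\sqrt N$, $f^*\le1$, and $f$ is $O(N)$-Lipschitz on the ball of radius $2$.

Put $\eta=c_0\epsilon N^{-4}$ for a small absolute constant $c_0$. We may assume $\rho\ge\eta$. Otherwise we work with radius $\eta$ and multiply the output poles by $\rho/\eta$, which changes $f$ by $O(N^4\eta)$.

### A. Local Atoms

To address (C.1), we group the poles into cells and keep the continuum within each cell.

Start from the square $[-1,1]\times[\eta,2+\eta]$ in the complex plane. For a square meeting $\mathbb D_\rho$, let $c$ be its point nearest the origin, and put $\varrho=\max\{1-|c|,1/N\}$. Split the square into four if its diameter exceeds $\varrho/20$. Discard squares that miss $\mathbb D_\rho$.

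A split square of diameter $s$ has $s>1/(20n_\rho)$ and lies within $21s$ of the unit circle. There are $O(1/s)$ such squares of each size. We therefore obtain $O(n_\rho)$ convex cells $\Pi_1,\dots,\Pi_{n-1}$, the intersections of the final squares with $\mathbb D_\rho$. Every point of the upper half of $\mathbb D_\rho$ is within $2\eta$ of a cell.

Cell $j$ has data $c_j,\varrho_j$. Give it $m$ nodes on the ray through $c_j$:
$$z_{jl}=c_j\Big(1-\frac{\varrho_j(m+l)}{40m}\Big),\qquad l=1,\dots,m.\tag{5}$$
They satisfy $|z_{jl}-c_j|\le\varrho_j/20$ and $|z_{jl}|\le1-1/(40N)$.

Let $\ell_j(p)\in\mathbb C^m$ be the vector of their Lagrange polynomials, and put $\tilde v(p)=\sum_l\ell_{jl}(p)v(z_{jl})$. Define $\tilde\omega_\sigma$ as in (1), with $\tilde v$ in place of $v$. Identifying $\mathbb C^m$ with $\mathbb R^{2m}$, set
$$\xi_\sigma(p)=\frac{\sigma\ell_j(p)}{\tilde\omega_\sigma(p)},\qquad V_j\xi=Z\,\Re\sum_l\xi_lv(z_{jl}).$$
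The *generators* of cell $j$ are the vectors $\pm\xi_\sigma(p)$, $p\in\Pi_j$, together with the coordinate vectors scaled by $\pm\eta$. Let $\mathcal B_j$ be their convex hull. The atoms $\pm e_0$ form one more block, with $\mathcal B_0=[-1,1]$ and $V_0=e_0$.

*Lemma 2:* For a suitable $m=O(L)$, the following hold.

1) $\|V_j\xi_\sigma(p)-a_\sigma(p)\|\le\eta$ on $\Pi_j$. Moreover, $\mathcal B_j$ lies between the centered balls of radii $1/R$ and $R$, with $R$ tame.
2) Membership in the polar of $\mathcal B_j$ can be decided in $L^{O(1)}$ operations.
3) Given $\xi\in\mathcal B_j$, a convex combination of at most $2m+1$ generators within $\eta/m$ of $\xi$ can be found in $L^{O(1)}$ operations.

The proof is in Appendix A-B.

### B. Formulation as a Structured Convex Program

Give block $j$ the variable $x_j=(t_j,\xi_j)$, constrained to
$$\mathcal D_j=\{(t,\xi):0\le t\le2,\ \xi\in t\mathcal B_j\}.$$
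On $\mathcal D=\prod_j\mathcal D_j$, consider
$$F_0(x)=f\Big(\sum_jV_j\xi_j\Big)+\eta^{-2}\Big(\sum_jt_j-1\Big)^2.\tag{6}$$

Order the blocks by $\arg c_j$, with block $0$ first. Make them the leaves of a binary tree of depth $D=\lceil\log_2n\rceil$. A symmetric matrix $Q$ is *hierarchical* if its diagonal blocks $Q_{jj}$ are given and, for each pair of sibling nodes $I,I'$, we are given a factorization $Q_{II'}=E_IE_{I'}^T$ with $L^{O(1)}$ columns. The next lemma addresses (C.2).

*Lemma 3:* In $O(N\log^2N)+nL^{O(1)}$ operations, one can construct a convex quadratic $F$, with tame coefficients and hierarchical Hessian $Q$, such that $|F-F_0|\le\eta$ on $\mathcal D$.

The proof is in Appendix A-C.

## IV. IDENTIFICATION ALGORITHM

Let $\mathcal C_j=\{(t,\xi):t\ge0,\ \xi\in t\mathcal B_j\}$. Let $d_j$ be its dimension and $\mathcal C_j^*$ its dual cone. Define
$$\phi_j(x)=\ln\int_{\mathcal C_j^*}e^{-\langle s,x\rangle}ds,\qquad \psi_j(x)=\phi_j(x)-d_j\ln(2-t).\tag{7}$$
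The function $\phi_j$ is a $d_j$-self-concordant barrier for $\mathcal C_j$ [23], [24, Sec. 2.1 and Lemma 2]. Hence $\psi_j$ is a $\nu$-self-concordant barrier for $\mathcal D_j$, with $\nu=4m+2$. Symmetry in $\xi$ and homogeneity give $\nabla\psi_j(1,0)=0$.

Write $H_j=\nabla^2\psi_j(x_j)$, $\|h\|_{x_j}=\|h\|_{H_j}$, and $\|s\|^*_{x_j}=\|s\|_{H_j^{-1}}$. For a path parameter $\lambda>0$, the residuals are
$$r_j=\lambda\nabla_jF(x)+\nabla\psi_j(x_j),\qquad \gamma_j=\|r_j\|_{x_j}^*.$$
Fix
$$\beta=\frac1{500},\qquad A=2n,\qquad \kappa=\frac{8\ln A}{\beta},\qquad \delta=\frac\beta\kappa.$$
We call estimates $\bar H_j,\bar r_j$ *valid* if
$$(1-\delta)H_j\preceq\bar H_j\preceq(1+\delta)H_j,\qquad \|\bar r_j-r_j\|^*_{x_j}\le\delta.\tag{8}$$
Let $\bar H$ be block diagonal with blocks $\bar H_j$. Put $\bar w_j=\exp(\kappa\|\bar r_j\|_{\bar H_j^{-1}})$ and $b_j=-\bar w_j\bar r_j$. A *centering step* is
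$$x\leftarrow x+\Delta,\qquad \Delta=\alpha(\lambda Q+\bar H)^{-1}b,\qquad \alpha=\frac1{\kappa\|\bar w\|}.\tag{9}$$

---

**Algorithm 1:** Randomized path following over the atomic norm ball.

1. Construct the cells and the quadratic $F$.
2. Set $x_j\leftarrow(1,0)$ for all $j$. Choose $\lambda\le1$, with $1/\lambda$ tame, so that all $\gamma_j\le\beta/8$.
3. While $\lambda<3\nu n/\eta$, perform a *round*: multiply $\lambda$ by $1+\beta/(16\sqrt\nu)$, then take $\lceil4\kappa\sqrt n\rceil$ centering steps.
4. Decompose each $\xi_j/t_j$ by Lemma 2. Replace each $\pm\xi_\sigma(p)$ by $\pm a_\sigma(p)$ and each scaled coordinate vector by zero. Call the result $g_j$, with $g_0=(\xi_0/t_0)e_0$.
5. Return $g=\sum_jt_jg_j/\sum_jt_j$.

---

Step 2 starts near the center of the domain. Step 3 follows the central path, and the weights $\bar w_j$ direct the effort to the least centered blocks. Steps 4 and 5 return to the original atoms and enforce feasibility exactly. Randomness is used only to evaluate the barriers.

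*Lemma 4:* Suppose that $x_j$ is an interior point of $\mathcal D_j$ whose inverse distance to the boundary is tame. Then $\nabla\psi_j(x_j)$ and $H_j$ can be estimated in the sense of (8), with $\delta/10$ in place of $\delta$ and failure probability $\zeta$, in $(L\ln(2/\zeta))^{O(1)}$ operations.

*Lemma 5:* As long as the estimates are valid, all iterates satisfy $\gamma_j\le\beta$ and the hypothesis of Lemma 4. There are $L^{O(1)}$ rounds, after which $F(x)\le\min_{\mathcal D}F+\eta$.

The next lemma addresses (C.3).

*Lemma 6:* A round can be performed with $nL^{O(1)}$ operations and calls to Lemma 4. All its estimates are valid if these calls succeed.

The proofs are in Appendices A-D to A-F. Together they give the main result.

*Theorem 7:* There is an absolute constant $C$ such that, for all $u,y\in\mathbb R^N$, $\tau>0$, $0<\rho<1$, and $0<\epsilon\le1/2$, Algorithm 1 solves Problem 1 in
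$$O\big(N\log^2N+n_\rho\log^C(N/\epsilon)\big)$$
operations. The output uses $O(n_\rho\log(N/\epsilon))$ atoms. Feasibility and the operation count hold on every run.

*Proof:* See Appendix A-G.

*Remark 8 (Optimality):* Take $\tau=1$, let $u$ be a unit impulse at a random time, and let $y=\pm u$ with a random sign. Then $f^*=0$. An algorithm that misses the nonzero entry of $y$ has conditional expected cost at least $1$. For $\epsilon\le1/4$, any algorithm must therefore read $\Omega(N)$ entries.

*Remark 9 (Parsimony):* Maurey's sampling argument recovers the sparsity guarantee of $k$ Frank–Wolfe steps. Draw $k$ signed atoms independently, with probabilities $|c_i|/\tau$ and the remaining probability on zero. Let $g'$ be $\tau$ times their average. It is feasible and has conditional mean $g$, so
$$\mathbf Ef(g')\le\mathbf Ef(g)+\tau^2\sup_{a\in\mathcal A}\|T_ua\|^2/k.$$

## V. MULTIPLE RUNS WITH MISSING DATA

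Problem (14) of [1] has $\mathcal P$ runs of length $N$ with unknown initial conditions. Its cost is $\sum_i\|\Omega_i(T_{u_i}g+g_i^{ic}-y_i)\|^2$, where $\Omega_i$ selects the observed instants.

Put $a^+=\Re(\sigma v(p))/\omega_\sigma(p)$. The feasible set for $(g,g_1^{ic},\dots,g_{\mathcal P}^{ic})$ is $\tau$ times the closed convex hull of $(\pm e_0,0,\dots,0)$ and the tuples $(\pm a_\sigma(p),\pm a^+,\dots,\pm a^+)$, with independent signs.

*Corollary 10:* Suppose that the observed instants form $J\ge\mathcal P$ intervals in total. Then $N(JL)^{O(1)}$ operations suffice to find a feasible point with expected excess cost at most $\epsilon\sum_i(\|y_i\|^2+\tau^2(1+\|u_i\|^2))$.

*Proof:* Use the generators $(\pm\xi_\sigma(p),\dots,\pm\xi_\sigma(p))$ in dimension $2m(\mathcal P+1)$, together with scaled coordinate vectors. Divide $\eta$ by a fixed power of $J$. The approximation in Lemma 2 holds without the factor $Z$, so it also applies to $a^+$.

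The polar test now involves $\sum_i|\langle s_i,\sigma\ell_j(p)\rangle|$. By the result of [21] stated in Appendix A-B, we can list the $(JL)^{O(1)}$ sign vectors of these polynomials. Treating each in turn gives both the polar test and approximate linear maximization.

For Lemma 3, each observed interval is a difference of two initial intervals. On each of these, identity (10) below applies to any two inputs among the $Zu_i$ and $e_0$. Ranks therefore grow by a factor $J^{O(1)}$. All other arguments hold with $JL$ in place of $L$. ∎

## VI. CONCLUSION AND FUTURE WORK

The atomic norm identification problem of [1] can be solved in a nearly linear number of real arithmetic operations, with polylogarithmic dependence on the accuracy, uniformly in the input and the stability radius. In the worst case, RFW with a polynomial batch schedule needs a number of poles polynomial in $1/\epsilon$.

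The exponent $C$ in our proof is large, and we make no claim about practical speed or floating-point stability. An explicit barrier for the cells would be a useful next step. A nearly linear bound for arbitrary patterns of missing samples is not obtained here.

## APPENDIX A: CONVERGENCE AND COMPLEXITY PROOFS

### A. Proof of Theorem 1

Take $\tau=1$ and put $h_k=f(x_k)-f^*$. Constants in this subsection may depend on the instance and the schedule.

*Part 1.* By convexity, the minimum of $\langle\nabla f(x_k),a-x_k\rangle$ over the closure of $\mathcal A$ is at most $-h_k$. If it is attained at $\pm e_0$, that atom is available. Otherwise it is the minimum over $\mathbb D_\rho$ of a function of $p$ with uniformly bounded first and second derivatives.

At an interior minimizer the gradient vanishes, so the poles within $t$ of the minimum value have area at least $c_1t$. At a boundary minimizer the angular derivative vanishes, so these poles include a polar rectangle with sides of order $t$ and $\sqrt t$. In both cases the area is at least $c_2t^{3/2}$ for bounded $t$.

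Take $t=h_k/2$. With probability at least $c_3\min\{1,N_kh_k^{3/2}\}$, the selected direction has slope at most $-h_k/2$. The line search then gains at least $c_4h_k^2$. Thus
$$\mathbf E[h_{k+1}\mid x_k]\le h_k-h_k\,q_k(h_k),\qquad q_k(h)=c_5\min\{h,N_kh^{5/2}\}.$$

Put $t_k=B(k+1)^{-r}$. Since $r\le1$ and $5r/2\le1+\theta$, a large constant $B$ gives $q_k(t_k)\ge2/(k+1)$. As $q_k$ is nondecreasing, $hq_k(h)\ge2(h-t_k)/(k+1)$ for all $h\ge0$. Therefore
$$\mathbf Eh_{k+1}\le\Big(1-\frac2{k+1}\Big)\mathbf Eh_k+2B(k+1)^{-1-r}.$$
Induction from $k=1$ gives $\mathbf Eh_k\le B'(k+1)^{-r}$ for a sufficiently large $B'\ge2B$.

*Part 2.* We adapt the classical zigzag obstruction [20]. Take $N=3$ and $u=e_0$, and put $\chi(p)=(1+\Re p)/\omega_1(p)$.

Here $\omega_1^2=1+2|p|^2+O(|p|^4)$ is a polynomial in $\Re p$ and $(\Im p)^2$. Fix $\rho$ small enough that $\omega_1$ increases with $(\Im p)^2$ on $\mathbb D_\rho$ and $\chi'\ge1/2$ on $[-\rho,\rho]$. Define
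$$l=(\chi(\rho),1,1)^T,\qquad s(x)=\chi(\rho)-\langle l,x\rangle.$$
Then $s(e_0)=s(a_1(\rho))=0$ and $s(a_1(p))\ge(\rho-\Re p)/2$. All other atoms have $s\ge1/2$.

Set $x^*=(e_0+a_1(\rho))/2$, $y=x^*+l$, and $x_0=e_0$. Then $x^*$ is optimal and
$$h_k=\|x_k-x^*\|^2+2s(x_k).$$

Let $k$ run through the powers of two. Call a step in $[k,2k)$ *good* if its atom differs from $e_0$ and has $s\le k^{-r}$. For large $k$, a good step needs a pole in a cap of area $O(k^{-3r/2})$. The number $G_k$ of good steps is at most $k$. If $r<1$, it is also bounded by a binomial variable of mean $O(k^{1+\theta-3r/2})=O(k^r)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $G_k=O(k^r)$ almost surely. Also, almost surely no sampled pole is real, so $s(x_k)>0$ unless $x_k=e_0$.

Suppose that $h_k=o(k^{-r})$ on such a sample path. The first entry of $x_k$ tends to $1/2$, whereas the first entry of an atom is $0$ or $\pm1$. Eventually, then, a step of size $\alpha_i$ gains at least $\alpha_i^2\|a_i-x_i\|^2\ge\alpha_i^2/16$.

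Write $x_{2k}$ as a convex combination of $x_k$, with weight $\pi_k$, and the atoms selected in $[k,2k)$. By Cauchy–Schwarz, good atoms have total weight at most $4\sqrt{G_kh_k}=o(1)$. Atoms with $s>k^{-r}$ have total weight at most $k^rs(x_{2k})=o(1)$. The remaining atoms equal $e_0$.

Comparing first entries gives $\pi_k\to1$. Hence $s(x_{2k})\ge(1-o(1))s(x_k)>0$, so $s(x_k)\ge k^{-o(1)}$. This contradicts $2s(x_k)\le h_k=o(k^{-r})$. ∎

### B. Proof of Lemma 2

*Part 1.* On the circle $|z-c_j|=\varrho_j$ we have $|z|\le1+1/N$, so all entries of $v(z)$ have modulus at most $e$. The nodes and the cell lie within $\varrho_j/20$ of $c_j$. Hermite's integral formula bounds each entry of $\tilde v(p)-v(p)$ by
$$e\,(20/19)(2/19)^m\le3\cdot9^{-m}.$$
Moreover,
$$|\tilde\omega_\sigma-\omega_\sigma|\le(\|v\|+\|\tilde v\|)\|v-\tilde v\|,$$
and $\omega_\sigma\ge\eta$ on the cell. A choice $m=O(L)$ therefore gives $\tilde\omega_\sigma\ge\eta/2$ and the stated approximation.

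The nodes are at least $\eta/(40Nm)$ apart, so the coefficients of $\ell_j$ are tame. Hence $\xi_\sigma$ has tame norm and a tame Lipschitz constant on $\Pi_j$. The scaled coordinate vectors supply the inner ball.

*Part 2.* We use the following result [21]. The sign vectors realized by $s$ real polynomials of degree at most $d$ in two variables can be listed in $(sd)^{O(1)}$ operations.

By (2), $\tilde\omega_\sigma^2$ is a polynomial of degree $O(m)$ in $\Re p,\Im p$. Its coefficients are computed from the values $v(z)^Tv(z')=(1-(zz')^N)/(1-zz')$ at the nodes and their conjugates. A vector $s$ lies in the polar exactly when $\eta\|s\|_\infty\le1$ and
$$\langle s,\sigma\ell_j(p)\rangle^2\le\tilde\omega_\sigma(p)^2\qquad\text{for all }p\in\Pi_j\text{ and both }\sigma.$$
The cited result decides this.

*Part 3.* Put $\delta_1=\eta/(5m)$. Given $\|s\|\le1$, we can find a generator maximizing $\langle s,\cdot\rangle$ to within $\delta_1$. First bisect on the value, using the test above. Then repeatedly quarter the square, keeping a part in which that value is reached. The point of the last square nearest the origin belongs to $\Pi_j$, and the Lipschitz bound shows that $L^{O(1)}$ subdivisions suffice. Compare the result with the scaled coordinate vectors.

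Now follow the ellipsoid argument of [10]. Keep a list $\mathcal W$ of generators and an ellipsoid containing
$$\mathcal S=\{s:\|s\|\le1,\ \langle s,\xi-w\rangle>\delta_1\text{ for all }w\in\mathcal W\}.$$
If the center $s$ is outside the unit ball, cut with the ball. Otherwise, find a generator with $\langle s,\xi-w\rangle\le\delta_1$, add it to $\mathcal W$, and cut with its inequality.

If $\xi$ is farther than $4\delta_1$ from $\mathrm{conv}\,\mathcal W$, a separating unit vector $s^*$ shows that $\mathcal S$ contains the ball of radius $\delta_1/(2R)$ about $s^*/2$. Volume reduction excludes this after $O(m^2\log(R/\delta_1))$ cuts.

A second ellipsoid computation, over the simplex of weights, finds a combination within $5\delta_1$ of $\xi$. Carathéodory elimination reduces it to $2m+1$ terms. ∎

### C. Proof of Lemma 3

For inputs $u',u''$, put $w'(z)=T_{u'}v(z)$ and $w''(z)=T_{u''}v(z)$. These obey $w'_t(z)-u'_t=zw'_{t-1}(z)$ with $w'_{-1}=0$, and likewise for $w''$. Multiply the two recurrences and sum over $t<M$. For $K(z,z')=\sum_{t<M}w'_t(z)w''_t(z')$, this gives
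$$(1-zz')K(z,z')=\sum_{t<M}\big(u''_tw'_t(z)+u'_tw''_t(z')-u'_tu''_t\big)-zz'\,w'_{M-1}(z)\,w''_{M-1}(z').\tag{10}$$
The right side is a sum of three products of a polynomial in $z$ and a polynomial in $z'$.

Take $M=N$ and $u'=u''=Zu$. The coefficients of these polynomials are found by FFT. Polynomials of degree at most $N$ can be evaluated at $nm$ points in $O((N+nm)\log^2(N+nm))$ operations [22]. The same computation gives the linear terms of $F_0$ and the couplings with block $0$. Each value of $K$ at nodes or their conjugates is then available in $O(1)$ operations. For $i,j\ge1$,
$$\langle T_uV_i\xi,T_uV_j\xi'\rangle=\tfrac12\Re\sum_{l,l'}\big[\xi_l\xi'_{l'}K(z_{il},z_{jl'})+\xi_l\bar\xi'_{l'}K(z_{il},\bar z_{jl'})\big].\tag{11}$$

Consider two siblings, and choose $\vartheta\in[0,\pi]$ between the arguments of their nodes. Let $z$ be a node of the left sibling, and let $z'$ be a node of the right sibling or its conjugate. We claim that
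$$|1-zz'|\ge|z-e^{\mathrm i\vartheta}|/5.\tag{12}$$
If $\Im z'<0$, the argument of $zz'$ has absolute value between $\vartheta-\arg z$ and $\pi$. Therefore
$$|1-zz'|\ge\max\{1-|z|,(\vartheta-\arg z)/\pi\},$$
which implies (12). If $\Im z'>0$, use $|1-zz'|^2-|1-z\bar z'|^2=4\,\Im z\,\Im z'\ge0$.

The distances $|z-e^{\mathrm i\vartheta}|$ lie in $[1/(40N),2]$. Divide each dyadic annulus about $e^{\mathrm i\vartheta}$ into $O(1)$ small boxes. This partitions the left nodes into $O(\log N)$ groups, each with a member $z_0$ such that $|z-z_0|\le|z_0-e^{\mathrm i\vartheta}|/10$ throughout the group. By (12), the series
$$\frac1{1-zz'}=\sum_{i\ge0}(z-z_0)^i\frac{z'^{\,i}}{(1-z_0z')^{i+1}}$$
has ratio at most $1/2$. Keeping $q$ terms gives error $O(N2^{-q})$.

Together with (10) and (11), this yields an explicit real factorization with $O(q\log N)$ columns. Block $0$ and the penalty in (6) add $O(1)$ columns. Each level of the tree costs $n(qL)^{O(1)}$ operations.

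The squared norm of any $x\in\mathcal D$ is at most $8nR^2$. Choose $q=L^{O(1)}$ so that the spectral error in the Hessian is at most $\eta_1=\eta/(8nR^2)$, and add $\eta_1$ times the identity. The resulting $Q$ is positive semidefinite, and $|F-F_0|\le\eta$ on $\mathcal D$. ∎

### D. Proof of Lemma 4

Drop the index $j$. Only $\phi$ needs to be estimated, and errors small in its local norms are also small in those of $\psi$, because $\nabla^2\psi\succeq\nabla^2\phi$.

Let $P=\{s\in\mathcal C^*:\langle s,x\rangle\le1\}$. For a homogeneous polynomial $h$ of degree $k$,
$$\int_{\mathcal C^*}h(s)e^{-\langle s,x\rangle}ds=(d+k)!\int_Ph(s)\,ds.$$
Thus, for $S$ uniform in $P$,
$$\nabla\phi=-(d+1)\mathbf ES,\qquad \nabla^2\phi=(d+1)(d+2)\mathbf ESS^T-\nabla\phi\nabla\phi^T.\tag{13}$$

Lemma 2 gives a membership test for $P$. This body contains the ball of radius $1/(16R)$ about $(1/8,0)$. If $\mathcal C$ contains a ball of radius $\varrho$ about $x$, then $\|s\|\le1/\varrho$ on $P$. The ratio of outer to inner radius is therefore tame.

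We use the following sampling theorem (rounding as in [10], followed by a random walk [25]). Given a membership test for a convex body in $\mathbb R^d$ and concentric inner and outer balls of radii $R_1,R_2$, one can sample a point of the body within total variation distance $\vartheta$ of the uniform law. The cost is polynomial in $d$, $\log(R_2/R_1)$, and $1/\vartheta$.

The unit ellipsoid of $\nabla^2\phi(x)$ about $x$ lies in $\mathcal C$. Consequently, every $s\in P$ satisfies
$$\|s\|_{(\nabla^2\phi(x))^{-1}}\le\langle s,x\rangle\le1.$$
In coordinates where $\nabla^2\phi(x)$ is the identity, all entries of $S$ and $SS^T$ are thus bounded by $1$.

Take $\vartheta$ to be a small multiple of $\delta/d^3$. By Hoeffding's inequality, $O(\vartheta^{-2}\ln(2d/\zeta))$ independent samples estimate all these means to within $O(\vartheta)$, with probability at least $1-\zeta$. Substituting in (13) proves the lemma. ∎

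### E. Proof of Lemma 5

We use these standard properties of a $\nu$-self-concordant barrier $\psi$ with Hessian $H$ [26, Ch. 4]. If $\mu=\|h\|_x<1$, then $x+h$ is interior and
$$(1-\mu)^2H(x)\preceq H(x+h)\preceq(1-\mu)^{-2}H(x),$$
$$\|\nabla\psi(x+h)-\nabla\psi(x)-H(x)h\|_x^*\le\frac{\mu^2}{1-\mu}.\tag{14}$$
Also, $\|\nabla\psi(x)\|^*_x\le\sqrt\nu$, and $\langle\nabla\psi(x),z-x\rangle\le\nu$ for all $z$ in the domain. Finally, if a self-concordant function has gradient of local dual norm at most $1/2$ at $x$, then its minimizer is within local distance $1$ of $x$.

*One step.* Put $w_j=e^{\kappa\gamma_j}$ and $\Phi=\sum_jw_j$. Suppose that $\Phi\le A^7$, so that all $\gamma_j\le\beta$. Note that $\delta\le\beta^2/8$.

Validity gives $\big|\|\bar r_j\|_{\bar H_j^{-1}}-\gamma_j\big|\le2\delta$, so $e^{-2\beta}\le\bar w_j/w_j\le e^{2\beta}$. Put $\alpha_j=\alpha\bar w_j$. The vector $(\alpha_j)$ has norm $1/\kappa$. Since $Q\succeq0$,
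$$\|\Delta\|_{\bar H}\le\|\alpha b\|_{\bar H^{-1}}\le2\delta.\tag{15}$$
The numbers $\mu_j=\|\Delta_j\|_{x_j}$ therefore satisfy $\|\mu\|\le3\delta$, and the step stays interior.

Using $\lambda Q\Delta=\alpha b-\bar H\Delta$, the new residual is
$$\begin{aligned}r_j^+={}&(1-\alpha_j)r_j+\alpha_j(r_j-\bar r_j)+(H_j-\bar H_j)\Delta_j\\&+\big[\nabla\psi_j(x_j+\Delta_j)-\nabla\psi_j(x_j)-H_j\Delta_j\big].\end{aligned}$$
By (8) and (14), its old dual norm is at most $(1-\alpha_j)\gamma_j+\delta\alpha_j+7\delta\mu_j$. Passing to the new norm costs a factor $(1-\mu_j)^{-1}$. Hence
$$\gamma_j^+\le\gamma_j+U_j,\qquad U_j=-\alpha_j\gamma_j+\delta\alpha_j+3\beta\mu_j,\qquad \kappa\|U\|\le2\beta.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, Cauchy–Schwarz gives
$$\Phi^+\le\Phi-\kappa\sum_jw_j\alpha_j\gamma_j+14\beta^2\|w\|.\tag{16}$$

If $\Phi<A^5$, then $\Phi^+\le e^{2\beta}\Phi\le A^6$.

Otherwise $\max_jw_j\ge A^4$. Blocks with $\gamma_j<\beta/4$ have $w_j<A^2$, so they contribute at most half of $\|w\|^2$. Since $\kappa\alpha_j\ge w_j/(2\|w\|)$, the subtracted term in (16) is at least $\beta\|w\|/16$. Now $14\beta\le1/32$ and $\|w\|\ge\Phi/\sqrt n$. In both cases we obtain
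$$\Phi^+\le\max\Big\{A^6,\Big(1-\frac{\beta}{32\sqrt n}\Big)\Phi\Big\}.$$
Thus $\lceil4\kappa\sqrt n\rceil$ steps reduce $\Phi$ from at most $A^7$ to at most $A^6$.

*Rounds.* Initially $\nabla\psi_j=0$ and $\|s\|^*_{x_j}\le\mathrm{diam}(\mathcal D_j)\|s\|$. The choice in Step 2 is therefore possible, and it gives $\Phi\le A^6$.

Multiplying $\lambda$ by $1+\varsigma$ replaces $r_j$ by $(1+\varsigma)r_j-\varsigma\nabla\psi_j$. For $\varsigma=\beta/(16\sqrt\nu)$, each $\gamma_j$ grows by at most $\beta/8$, and $\Phi$ by a factor at most $A$. So $\Phi\le A^7$ throughout. The initial $1/\lambda$ and the final $\lambda$ are tame, so there are $L^{O(1)}$ rounds.

*Accuracy and distance to the boundary.* Fix $z\in\mathcal D_j$. Choose $s$ with $\|s\|^*_{x_j}\le1/2$ and $\langle s,z-x_j\rangle=\|z-x_j\|_{x_j}/2$. The minimizer $x'$ of $\psi_j-\langle\nabla\psi_j(x_j)+s,\cdot\rangle$ satisfies $\|x'-x_j\|_{x_j}\le1$. Splitting $z-x_j$ at $x'$ gives
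$$\langle\nabla\psi_j(x_j)+s,z-x_j\rangle\le\nu+\sqrt\nu+\tfrac12\le3\nu.$$
Since $\gamma_j\le1/4$, it follows that
$$\tfrac14\|z-x_j\|_{x_j}\le3\nu+\lambda\langle\nabla_jF(x),z-x_j\rangle.\tag{17}$$
Summing over $j$ and using convexity gives $F(x)-\min_{\mathcal D}F\le3\nu n/\lambda$.

The right side of (17) is tame, and $\mathcal D_j$ contains a ball whose inverse radius is tame. Hence $\|H_j\|$ is tame. By (14), so is the inverse distance from $x_j$ to the boundary. ∎

### F. Proof of Lemma 6

*Snapshots.* For each block, store the exact values $\bar x_j$ and $\bar s_j$ of $x_j$ and $\lambda\nabla_jF$ at its last *refresh*. At a refresh, Lemma 4 supplies $\bar H_j$ and a gradient estimate. Adding $\bar s_j$ to the latter gives $\bar r_j$. All blocks are refreshed at the start of a round, using one hierarchical matrix-vector product to compute $\nabla F$.

Let $\theta_j$ be the sum of the step sizes $\alpha$ since block $j$ was refreshed. By (9),
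$$\lambda\nabla_jF(x)=\bar s_j+\theta_jb_j-\bar H_j(x_j-\bar x_j).\tag{18}$$
The estimates remain valid as long as
$$\|x_j-\bar x_j\|_{\bar H_j}\le\delta/10,\qquad \theta_j\|b_j\|_{\bar H_j^{-1}}\le\delta/10.\tag{19}$$
For the Hessian, this follows from (14). By (18), $r_j-\bar r_j$ is the sum of $\theta_jb_j$, the Taylor remainder in (14), the Hessian error applied to $x_j-\bar x_j$, and the gradient error. Each has local dual norm at most $\delta/5$.

*Representation of steps.* For a tree node $I$, let $M_I$ be the principal submatrix of $\lambda Q+\bar H$ on its leaves. It is positive definite. Absorb $\lambda$ into the factors $E_I$. Define
$$Y_{\rm root}=b,\qquad Y_I=\big[\,Y_{{\rm parent}(I)}|_I,\ E_I\,\big],$$
where $|_I$ restricts to the rows of $I$. Each $Y_I$ has $L^{O(1)}$ columns, the first being $b|_I$.

A *tag* at $I$ is a vector $q$, with first entry $q_0$. It represents the pair
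$$\mathcal L_Iq=\big(M_I^{-1}Y_Iq,\ q_0(\bar H^{-1}b)|_I\big).$$
Measure pairs by $|(z,z')|^2=\|z\|_{\bar H}^2+\|z'\|_{\bar H}^2$. At $I$ we store three items:

- the matrix $S_I=Y_I^TM_I^{-1}Y_I$;
- the matrix $G_I$ with $q^TG_Iq=|\mathcal L_Iq|^2$;
- the sum of $\bar w_j^2$ over the leaves of $I$.

At a leaf these are computed directly. Suppose that $I$ has children $1,2$. Put $z=M_I^{-1}Y_Iq$ and $\chi_i=E_i^Tz|_i$. The two block rows of $M_Iz=Y_Iq$ give
$$z|_i=M_i^{-1}Y_i\binom{q}{-\chi_{3-i}},\qquad \chi_i=E_i^TM_i^{-1}Y_i\binom{q}{-\chi_{3-i}}.$$
The coefficients of the system for $(\chi_1,\chi_2)$ are submatrices of $S_1$ and $S_2$. Its solution is unique, since any solution yields a solution of $M_Iz=Y_Iq$.

We can thus compute matrices $P_i$ with $P_iq=(q,-\chi_{3-i})$, for which
$$(\mathcal L_Iq)|_i=\mathcal L_iP_iq.$$
Then $G_I=\sum_iP_i^TG_iP_i$, and $S_I$ is the sum of the upper block rows of $S_1P_1$ and $S_2P_2$. All data at $I$ are obtained from its children in $L^{O(1)}$ operations.

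*Lazy updates.* Each node holds a tag $q_I$, initially zero. We maintain the invariant that $(x_j-\bar x_j,\theta_j\bar H_j^{-1}b_j)$ is the sum of $(\mathcal L_Iq_I)|_j$ over the path from the root to $j$. Three procedures preserve it.

- A centering step adds $\alpha$ to the root tag.
- *Pushing* an internal node adds $P_iq_I$ to the tag of child $i$, for $i=1,2$, and clears $q_I$.
- Refreshing leaf $j$ first pushes its ancestors from the root down. It then updates the snapshot from the leaf tag and (18), and clears that tag. Finally, it calls Lemma 4 and recomputes the data along the path.

In the last procedure, the tags on the path are zero when the data change, and the maps $\mathcal L_I$ off the path are unchanged.

Call $I$ *heavy* if $|\mathcal L_Iq_I|>\delta'=\delta/(10(D+1))$. After each step, push heavy internal nodes and refresh heavy leaves until none remains. Only nodes whose tags have changed need to be examined. The invariant then implies (19).

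*Counting.* Let $\Lambda_k$ be the pair added at step $k$. By (15), $|\Lambda_k|\le3\delta$. Its restriction $\Lambda_{k,I}$ enters the tag at $I$ once and leaves it once. Until it leaves, no leaf below $I$ receives new estimates, because a refresh first empties the whole path. Its norm therefore stays the same as at step $k$.

Put $\ell_I=\sum_k|\Lambda_{k,I}|$. Node $I$ is processed as heavy at most $\lfloor\ell_I/\delta'\rfloor\le(\ell_I/\delta')^2$ times. The nodes at one depth have disjoint leaves, so Minkowski's inequality gives
$$\sum_{I\text{ at that depth}}\ell_I^2\le\Big(\sum_k|\Lambda_k|\Big)^2\le\big(3\delta\lceil4\kappa\sqrt n\rceil\big)^2\le n.$$
There are thus at most $(D+1)n/\delta'^2=nL^{O(1)}$ heavy events. Each costs $L^{O(1)}$ operations and at most one call to Lemma 4. Pushing all nodes at the end of the round recovers $x$ explicitly. ∎

### G. Proof of Theorem 7

By Lemmas 5 and 6, there are $nL^{O(1)}$ calls to Lemma 4 as long as they all succeed. Use fresh randomness in each, and set their failure probabilities so that the total is at most $\eta$. If the operation budget is exceeded, an operation is undefined, or the final weights are not a convex combination, return zero. The output is then always feasible.

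Suppose that all calls succeed. Every atom is within $O(N^3\eta)$ of the image of a generator. Replace the atoms in any convex combination by these generators and group them by cell. This shows that
$$\min_{\mathcal D}F_0\le f^*+O(N^4\eta).$$
By Lemmas 3 and 5, the final iterate satisfies
$$F_0(x)\le f^*+O(N^4\eta)\le2,$$
provided $c_0$ is small. In particular, $|\sum_jt_j-1|\le2\eta$.

We have $\|V_j\|\le\sqrt{mN}$, and a scaled coordinate vector has image of norm at most $\sqrt N\eta$. Lemma 2 therefore gives $\|V_j\xi_j/t_j-g_j\|\le2\sqrt N\eta$. Since $\|g\|\le1$,
$$\Big\|g-\sum_jV_j\xi_j\Big\|=O(\sqrt N\eta),$$
and so $f(g)\le f^*+O(N^4\eta)$.

If a call fails, feasibility still gives $f(g)\le4N$. Thus $\mathbf Ef(g)-f^*=O(N^4\eta)$, which is at most $\epsilon$ for small $c_0$. Undoing the normalization gives (4).

The output has at most $n(2m+1)=O(n_\rho L)$ atoms. If its impulse response is wanted, adding the simple fractions in a balanced tree and performing one power series division computes it in $O(N\log^2N)+nL^{O(1)}$ operations [22]. Lemmas 2–6 bound all other work by the same quantity, and $n=O(n_\rho)$. ∎
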